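# The Kuhn–Tucker constraint qualification with differentiable arcs can be independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kuhn–Tucker constraint qualification asks that every linearized direction be the initial velocity of a feasible arc that is differentiable on all of $[0,1]$. We construct a computable $C^\infty$ function $g$ on $\mathbb R^3$ such that the constraint $g\le0$ has this property at the origin if and only if every real number is constructible. So ZFC, if consistent, cannot decide whether the qualification holds, and no consistent addition of arithmetical axioms helps. The same happens for a differentiable constraint with a global error bound. More generally, for $n\ge3$ the cones of attainable directions of $C^\infty$ constraints in $\mathbb R^n$ are exactly the $\Sigma^1_2$ cones, and the qualification is $\Pi^1_3$-complete. In the plane, or with $C^1$ arcs, its truth cannot be changed by forcing. Finally, under a relative interior assumption, we give a Borel condition that is necessary and sufficient for the Kuhn–Tucker rule with the limiting subdifferential to hold for all Lipschitzian objectives.

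**Keywords** Constraint qualifications · Calmness · Lipschitzian problems · Projective sets · Independence

## 1 Introduction

We study the hypotheses under which multipliers exist for the program

$$(P)\qquad \min f(x)+\phi(x),\qquad \text{s.t. } g(x)\le0,\quad x\in C.$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, $\phi$ is locally Lipschitzian and $C$ is convex. When $C=\mathbb R^n$, three standard hypotheses at a solution $\bar x$ are the following:

- (CQ$_1$) the qualification of Kuhn and Tucker [2]: each direction allowed by the linearized constraints is tangent to a differentiable feasible arc;
- (CQ$_2$) the qualification of Abadie [3]: each such direction lies in the contingent cone of the feasible set;
- (CQ$_3$) calmness in the sense of Clarke [4].

Following Xu [5], Tong and Zheng [1] adapted (CQ$_1$) to a general set $C$ and derived a multiplier rule for $(P)$. They proposed it as a practical alternative to calmness and stated that neither condition implies the other. In their first example the test points violate a constraint, and in their second the constraint is not differentiable, so we give two others.

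**Example 1.1** The constraint $x_1^3-x_2^2\le0$ satisfies (CQ$_1$) at $0$. The direction $(1,0)$ is attained by $(t,t^{3/2})$, and the other directions by segments. Let the objective be minus the distance to the feasible set. At $(t,0)$ it is of order $-t^{3/2}$, while the violation is $t^3$. So calmness fails.

**Example 1.2** On $\mathbb R$ let $g(x)=x^2\sin(1/x)$ and $g(0)=0$. Near $0$ the distance to the feasible set is at most a constant times $\max(g,0)$. Hence every locally Lipschitzian objective minimized at $0$ gives a calm problem. But every feasible arc from $0$ is constant, so (CQ$_1$) fails.

This raises the question of what must be added to (CQ$_2$) or (CQ$_3$) to obtain (CQ$_1$), and whether (CQ$_1$) can be recognized by any criterion of the usual kind. We read "differentiable arc" as it is written in [1, 2]: differentiable at every point of $[0,1]$. For one constraint and $C=\mathbb R^n$ with $n\ge3$, we prove the following.

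1. Every $\Sigma^1_2$ cone, and no other, is the cone of directions attainable under some $C^\infty$ constraint (Theorem 3.1).
2. On $C^\infty$ constraints, (CQ$_1$) is $\Pi^1_3$-complete (Theorem 3.2). It is therefore not equivalent to any Borel condition, nor to any condition with at most two blocks of quantifiers over points, sequences or continuous functions in front of a Borel one. By contrast, (CQ$_2$) and (CQ$_3$) are Borel.
3. For a specific computable $C^\infty$ constraint in $\mathbb R^3$, (CQ$_1$) is true in Gödel's constructible universe and false once a Cohen real is added (Theorem 3.3). This constraint satisfies (CQ$_2$) everywhere. The same feasible set has a differentiable description with a global error bound, for which (CQ$_1$) behaves in the same way.

The third result differs from the undecidability obtained by hiding a halting problem in a coefficient, which affects even the test $\nabla g(\bar x)\ne0$. Our two models agree on every arithmetical statement and give $g$ the same value at every point they share. The multiplier rule itself is not in doubt: Theorem 4.3 isolates the Borel part of (CQ$_1$) on which it depends.

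Implications among the classical qualifications are surveyed in [6, 7], and the weakest one for smooth objectives was identified in [8]. Several of them have recently been decided for generic families of constraints [9]. The work closest to ours is in descriptive set theory. Mazurkiewicz [10] showed that differentiability is not a Borel property, and we adapt the coding of trees by bumps from the proof in [11, Sect. 33]. Zahorski and Choquet characterized the curves that have a differentiable parametrization (see [12]), and Westrick [13] proved that their condition is $\Pi^1_1$-complete. Lemma 2.2 is a version of that fact which allows backtracking. Expressing quantifiers by a Cantor set of curves goes back to the theorem of Ajtai and Becker that path connectedness of compact sets in $\mathbb R^3$ is $\Pi^1_2$-complete [14; 11, Sect. 37]. Properties at that level cannot be changed by forcing, whereas (CQ$_1$) lies one level higher.

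Section 2 contains the constructions and Sect. 3 the main theorems. Section 4 treats the plane, other classes of arcs, and the multiplier rule for $(P)$.

## 2 Preliminaries

A *path* is a continuous map from a compact interval into $\mathbb R^n$. It is *differentiable* if it has a derivative at every point, one-sided at the ends. It is *stopped* if, in addition, the derivative vanishes at both ends. Every differentiable path can be reparametrized as a stopped path on any prescribed interval. For $0\in X\subset\mathbb R^n$ put

$$A(X)=\{\alpha'(0):\ \alpha:[0,1]\to X\text{ is differentiable},\ \alpha(0)=0\}.$$

Composing with $t\mapsto\varepsilon ct/(\varepsilon+ct)$ shows that $A(X)$ is a cone and that $[0,1]$ may be replaced by any $[0,\varepsilon]$.

Let $\Omega=\{0,1\}^{\mathbb N}$, and identify $\Omega\times\Omega$ with $\Omega$ when convenient. In Polish spaces, $\Sigma^1_1$ sets are projections of Borel sets, $\Pi^1_k$ sets are complements of $\Sigma^1_k$ sets, and $\Sigma^1_{k+1}$ sets are projections of $\Pi^1_k$ sets. A $\Pi^1_3$ set is *complete* if every $\Pi^1_3$ subset of $\Omega$ is a continuous preimage of it. Such a set is not $\Sigma^1_3$.

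A *tree* is a set of finite sequences of nonnegative integers that is closed under initial segments. It is *well-founded* if it has no infinite branch. The set of trees carries the product topology. We use three classical facts [15, Chaps. 13, 14, 25].

- **(F1)** If $B\subset\Omega$ is $\Sigma^1_2$, there is a continuous tree-valued map $T$ on $\Omega\times\Omega$ such that $a\in B$ if and only if $T(a,y)$ is well-founded for some $y$. If $B$ is effectively (lightface) $\Sigma^1_2$, then $T$ can be taken computable.
- **(F2)** The constructible elements of $\Omega$ form an effectively $\Sigma^1_2$ set. This set is all of $\Omega$ in Gödel's model $\mathbf L$, but not in a Cohen extension.
- **(F3)** (Shoenfield) A $\Sigma^1_2$ or $\Pi^1_2$ statement keeps its truth value in forcing extensions and in inner models containing its parameters. Hence $\Sigma^1_3$ statements pass to larger models of this kind, and $\Pi^1_3$ statements to smaller ones.

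Computability of real functions is meant in the usual sense of computable analysis. All fixed bump functions below are chosen computable, together with their derivatives.

**Lemma 2.1**

1. *Let $P_1,P_2,\dots$ be differentiable paths, each starting where the previous one ends, whose images converge to a point $p$. Then the union of their images and $\{p\}$ contains a differentiable path from the start of $P_1$ to $p$.*
2. *Let $\beta$ be a path on $[0,1]$ with $\beta(0)=0$ and $\beta'(0)=d$, and put $R_k=[\frac1{k+1},\frac1k]$. Suppose each $\beta(R_k)$ contains a differentiable path from $\beta(\frac1{k+1})$ to $\beta(\frac1k)$. Then $d\in A(\beta([0,1]))$.*

*Proof* 1. Let $\varepsilon_i$ be the supremum of the distance from $p$ over the images of the $P_j$ with $j\ge i$, and let $\varepsilon_0=\varepsilon_1$. The numbers $t_i=\sqrt{\varepsilon_{i-1}}+1/i$ decrease strictly to $0$. Run $P_i$ as a stopped path on $[-t_i,-t_{i+1}]$, and take the value $p$ at time $0$. At a time $t$ in the $i$th interval, the distance to $p$ is at most $\varepsilon_i\le t_{i+1}^2\le t^2$. So the resulting path is differentiable at $0$ as well.

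2. Run the $k$th given path as a stopped path on $R_k$, and put $\alpha(0)=0$. The resulting path $\alpha$ is differentiable on $(0,1]$. For $t\in R_k$ we have $\alpha(t)=\beta(t')$ with $t'\in R_k$. Since $t'/t\to1$ as $t\to0$, we get $\alpha'(0)=d$. □

**Lemma 2.2** *There is a computable, hence continuous, map $T\mapsto f_T$ from trees into $C[0,1]$, with $0\le f_T\le1$ and $f_T(0)=f_T(1)=0$, that has the following property. The graph of $f_T$ contains a differentiable path from $(0,0)$ to $(1,0)$ if and only if $T$ is well-founded.*

*Proof* For a compact interval $I$, let $\ell_I$ be the increasing affine map taking $I$ onto $[0,1]$. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,\frac12)$ and has $\psi(\frac14)=1$. Put $\psi_I=\psi\circ\ell_I$. Let $s\mapsto\#s$ be a computable bijection from the finite sequences onto $\{1,2,\dots\}$.

We define finite families $\mathcal I_s$ of intervals. Let $\mathcal I_\emptyset=\{[0,1]\}$. For $I\in\mathcal I_s$ and $s'=s^\frown i$, divide

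$$\ell_I^{-1}\big([1-2^{-i-1},\,1-2^{-i-2}]\big)$$

into $4^{\#s'}$ equal intervals. As $I$ ranges over $\mathcal I_s$, these intervals form $\mathcal I_{s'}$. Set

$$f_T=\sum_{s\in T}2^{-\#s}\sum_{I\in\mathcal I_s}\psi_I .$$

The bump $\psi_I$ lives in the left half of $I$, and all descendants of $I$ lie in its right half. So no two bumps are nonzero at the same point. The series converges uniformly, at a rate independent of $T$, and this gives computability.

Call $s$ *good* if, for every $I\in\mathcal I_s$, the graph over $I$ contains a differentiable path joining its ends. If $s\notin T$, then $f_T=0$ on each such $I$, so $s$ is good. Now suppose every $s^\frown i$ is good. Each $I\in\mathcal I_s$ consists of its left half, where $f_T$ is smooth, followed by a sequence of intervals from the families $\mathcal I_{s^\frown i}$, and then its right endpoint. By Lemma 2.1(1), $s$ is good. Thus a sequence that is not good lies in $T$ and has a successor that is not good. If $T$ is well-founded, it follows that $\emptyset$ is good.

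Conversely, let $(x(t),y(t))$, $0\le t\le1$, be a differentiable path in the graph from $(0,0)$ to $(1,0)$. Suppose $T$ has an infinite branch $\emptyset=s_0\subset s_1\subset\cdots$. Let $\sigma(u)$ be the first time at which $x=u$. The function $\sigma$ is strictly increasing. For $I=[u,v]$ write $I^*=[\sigma(u),\sigma(v)]$. This operation preserves inclusions and takes nonoverlapping intervals to nonoverlapping intervals.

By the pigeonhole principle we can therefore choose nested intervals $I_k\in\mathcal I_{s_k}$, $k\ge1$, with $|I_k^*|\le4^{-\#s_k}$. Let $t^*\in\bigcap_kI_k^*$. On $I_k^*$ the function $y$ takes both values $0$ and $2^{-\#s_k}$. Hence some $t_k\in I_k^*\setminus\{t^*\}$ satisfies

$$\frac{|y(t_k)-y(t^*)|}{|t_k-t^*|}\ge2^{\#s_k-1}.$$

The right side tends to infinity, which contradicts differentiability at $t^*$. □

Let $\Gamma=\{d\in\mathbb R^n:\|d\|_\infty=1\}$. Call a continuous map $\delta:\Omega\to\Gamma$ *admissible* if $\Omega$ is partitioned into $2n$ clopen sets that $\delta$ maps onto the $2n$ facets of $\Gamma$. Binary expansions give a computable admissible map.

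**Lemma 2.3** *Let $n\ge3$, let $\delta$ be admissible, and let $T$ be a continuous tree-valued map on $\Omega$. There is a compact set $Y\subset\mathbb R^n$ containing $0$ such that*

$$A(Y)=\{0\}\cup\{c\,\delta(z):\ c>0,\ T(z)\text{ is well-founded}\}.\tag{1}$$

*Every $d\in\mathbb R^n$ is the derivative at time $0$ of some path in $Y$ starting at $0$. If $T$ depends continuously on a further parameter in $\Omega$, then so does $Y$, in the Hausdorff metric. If $\delta$ and $T$ are computable, so is $\operatorname{dist}(\cdot,Y)$.*

*Proof* We construct paths $\gamma_z$, $z\in\Omega$, that meet only at $0$. Consider the clopen set $\Omega_1$ assigned to the facet $d_1=1$. Its paths will lie, apart from $0$, in the open pyramid $\{x:x_1>|x_i|\text{ for }i\ge2\}$. The other facets are treated symmetrically, and their pyramids are disjoint.

For $2\le i\le n$ and $j\ge1$ choose a continuous *injective* function $a_{ij}:\Omega_1\to(-1,1)$ with $|a_{ij}-\delta_i|\le2^{-j}$. To do so, split $\Omega_1$ into finitely many cylinders on which $\delta_i$ varies little, and embed them as Cantor sets in disjoint short rational intervals.

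Define $u_2(r,z),\dots,u_n(r,z)$ as follows, as $r$ decreases from $1$ to $0$.

- On $R_{3j-2}$, let $u_i=a_{ij}(z)$ for all $i$.
- On $R_{3j-1}$, move $u_2$ to $a_{2,j+1}(z)$ and keep the others fixed.
- On $R_{3j}$, keep $u_2$ fixed and move each other $u_i$ to $a_{i,j+1}(z)$.

Each move is a convex interpolation by a fixed $C^\infty$ step function that is constant near the ends of the interval. Put $\gamma_z(0)=0$ and $\gamma_z(r)=r(1,u_2,\dots,u_n)$, except that on $R=R_{3j-2}$ we add

$$\varepsilon_jf_{T(z)}(\ell_R(r))$$

to the second coordinate. Here $\varepsilon_j$ is rational and $0<\varepsilon_j<\min\{2^{-j},(1-\max|a_{2j}|)/(3j)\}$, so the path stays in the pyramid.

The map $(z,r)\mapsto\gamma_z(r)$ is continuous, $\|\gamma_z(r)\|_\infty=r$, and $\gamma_z'(0)=\delta(z)$. Let $Y$ be its image. The assertions about parameters and computability follow from the construction. Since $\delta$ is onto, reparametrizing the paths $\gamma_z$ gives every initial derivative.

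For $r>0$, the point $\gamma_z(r)$ determines $z$. Indeed, its third coordinate is injective in $z$ on $R_{3j-2}\cup R_{3j-1}$, and its second coordinate is injective in $z$ on $R_{3j}$. Using compactness of the sets $\Omega\times[r_0,1]$, we see that $\Omega\times(0,1]\to Y\setminus\{0\}$ is a homeomorphism.

The set $\gamma_z(R_{3j-2})$ is an injective affine image of the graph of $f_{T(z)}$, and $\gamma_z$ is smooth on the other intervals $R_k$. So if $T(z)$ is well-founded, Lemmas 2.2 and 2.1(2) give $\delta(z)\in A(Y)$.

Conversely, let $\alpha$ be a differentiable path in $Y$ with $\alpha(0)=0$ and $\alpha'(0)=d\ne0$. It avoids $0$ on some interval $(0,\varepsilon]$. Since $\Omega$ is totally disconnected, $\alpha(t)=\gamma_z(r(t))$ on that interval for a single $z$, where $r(t)=\|\alpha(t)\|_\infty$. Thus $d$ is a positive multiple of $\delta(z)$. For large $j$ there is a time interval during which $r(t)$ stays in $R_{3j-2}$ and runs from its left end to its right end. By Lemma 2.2, $T(z)$ is well-founded. This proves (1). □

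**Lemma 2.4** *Let $Y\subset\mathbb R^n$ be compact with $0\in Y$.*

1. *There is a $C^\infty$ function $\rho_Y\ge0$ with zero set $Y$ that depends continuously on $Y$.*
2. *There are a $C^\infty$ function $g$ and a differentiable function $\tilde g$, vanishing on $Y$ together with their gradients, that define the same set $X=\{g\le0\}=\{\tilde g\le0\}$. Every path in $X$ from $0$ stays in $Y$. The function $g$ satisfies Abadie's qualification at every point of $X$, and*
$$\operatorname{dist}(x,X)\le\max\{\tilde g(x),0\}\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

*If $\operatorname{dist}(\cdot,Y)$ is computable, then $\tilde g$, $g$ and all derivatives of $g$ can be taken computable.*

*Proof* 1. Enumerate the rational open balls $B(q_i,r_i)$. Let $\chi_i\ge0$ be smooth and positive exactly on the $i$th ball, with $C^i$ norm at most $2^{-i}$. Writing $t_+=\max\{t,0\}$, put

$$\rho_Y=\sum_i\min\{1,(\operatorname{dist}(q_i,Y)-r_i)_+\}\,\chi_i .$$

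The series converges in every $C^k$ norm, uniformly in $Y$, and its zero set is $Y$.

2. Write $\rho=\rho_Y$. Since $\rho$ tends to $0$ at infinity, preimages of compact subsets of $(0,\infty)$ are compact. By Sard's theorem there are positive rationals $c_j,w_j,\kappa_j$ such that

$$J_j=[c_j-2w_j,c_j+2w_j]\subset(2^{-j-1},2^{-j}),\qquad|\nabla\rho|>\kappa_j\ \text{ on }\rho^{-1}(J_j).$$

Shrink $w_j$ so that $w_j/\kappa_j\le2^{-j-1}$. Let $b(t)$ be $1-t^2$ times a smooth cutoff that takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes for $|t|\ge\sqrt2$. Define

$$g=\sum_j2^{-j}w_j^{\,j}\,b\Big(\frac{\rho-c_j}{w_j}\Big),\qquad\tilde g=\sum_j\frac{w_j}{\kappa_j}\,b\Big(\frac{\rho-c_j}{w_j}\Big).$$

The first series converges in every $C^k$ norm. The second is smooth off $Y$ and satisfies $|\tilde g|\le\rho$. As $\rho$ and $\nabla\rho$ vanish on $Y$, both functions are differentiable there, with value and gradient zero.

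Both functions are positive exactly on the walls $W_j=\{|\rho-c_j|<w_j\}$. Along a path in $X$ from $0$, the values of $\rho$ form an interval that contains $0$ and no $c_j$. So the path stays in $Y$.

From $x\in W_j$, the unit speed flow along $\nabla\rho$ or $-\nabla\rho$ reaches $X$ after a length of at most $(w_j-|\rho(x)-c_j|)/\kappa_j$. This is at most $\tilde g(x)$, which proves (2).

Abadie's qualification for $g$ is clear at interior points of $X$. It holds on the boundary of each wall because $\nabla g\ne0$ there. Every remaining point $y$ of $X$ lies in $Y$. At such a point (2) gives $\operatorname{dist}(x,X)\le\rho(x)=o(|x-y|)$, so the contingent cone is $\mathbb R^n$.

In the computable case, $\rho^{-1}(J_j)$ lies in a ball that can be computed from $j$. The strict inequality required of $c_j,w_j,\kappa_j$ can then be verified in finite time whenever it holds. So these rationals can be found by search. □

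## 3 Main results

We return to $(P)$ and use the notation of [1]. Let $X=\{x:g(x)\le0\}$, let $I$ be the set of constraints active at $\bar x$, and put

$$Z(\bar x)=\{x:\nabla g_i(\bar x)^T(x-\bar x)\le0\text{ for }i\in I\}.$$

**Definition 3.1** [1, 2, 5] The *Kuhn–Tucker constraint qualification* holds at $\bar x\in X\cap C$ if, for every $x\in(\operatorname{ri}C)\cap Z(\bar x)$, some differentiable path $\alpha:[0,1]\to X\cap\operatorname{aff}C$ starts at $\bar x$ with $\alpha'(0)$ a positive multiple of $x-\bar x$.

In this section $m=1$, $C=\mathbb R^n$ and $\bar x=0$. If $g(0)=0$ and $\nabla g(0)=0$, the qualification says exactly that $A(X)=\mathbb R^n$.

**Theorem 3.1** *Let $n\ge3$, and let $K\subset\mathbb R^n$ be a cone containing $0$, not necessarily convex. The following are equivalent.*

1. *$K$ is $\Sigma^1_2$.*
2. *$K=A(X)$ for some closed set $X$ containing $0$.*
3. *$K=A(X)$ for a set $X=\{g\le0\}=\{\tilde g\le0\}$, where $g$ and $\tilde g$ vanish at $0$ together with their gradients, and*
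   - *(a) $g$ is $C^\infty$ and satisfies Abadie's qualification at every feasible point;*
   - *(b) $\tilde g$ is differentiable and satisfies the global error bound (2);*
   - *(c) every $d\in\mathbb R^n$ is the initial derivative of a continuous path in $X$ starting at $0$.*

*If $K$ is effectively $\Sigma^1_2$, then $\tilde g$, $g$ and all derivatives of $g$ can be taken computable.*

*Proof* Clearly 3 implies 2.

Assume 2. In $C([0,1],\mathbb R^n)\times[0,1]$, the condition that $\alpha'(t)$ exists is Borel. So the differentiable paths form a $\Pi^1_1$ set. The conditions $\alpha([0,1])\subset X$, $\alpha(0)=0$ and $\alpha'(0)=d$ are Borel. Hence $A(X)$ is a projection of a $\Pi^1_1$ set, and 1 holds.

Assume 1. Take a computable admissible map $\delta_0$, and apply (F1) to $\delta_0^{-1}(K)$. For $z=(a,y)$ put $\delta(z)=\delta_0(a)$. Then $\delta$ is admissible, and

$$K\cap\Gamma=\{\delta(z):T(z)\text{ is well-founded}\}.$$

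Lemma 2.3 gives a compact set $Y$ with $A(Y)=K$, which already contains the paths required in (c). Lemma 2.4 gives $g$, $\tilde g$ and $X\supset Y$ satisfying (a) and (b), with $A(X)=A(Y)$. Each step preserves computability. □

By exact penalization [4, Proposition 2.4.3], property (b) makes the problem with constraint $\tilde g\le0$ calm at every local minimizer of every locally Lipschitzian objective.

**Theorem 3.2** *Let $n\ge3$. In the Polish space $C^\infty(\mathbb R^n)$, the functions $g$ with $g(0)=0$ that satisfy the Kuhn–Tucker constraint qualification at $0$ form a complete $\Pi^1_3$ set.*

*Proof* As in the preceding proof, the relation $d\in A(\{g\le0\})$ is $\Sigma^1_2$ in $(g,d)$. The qualification says that every $d$ satisfies either this relation or $\nabla g(0)^Td>0$. So it is $\Pi^1_3$.

Let $Q\subset\Omega$ be $\Pi^1_3$. Write $Q=\{p:(p,a)\in B\text{ for all }a\in\Omega\}$, where $B$ is $\Sigma^1_2$. Embed $\Omega$ in $\Gamma$ by

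$$\iota(a)=\Big(1,\ \sum_{k\ge0}2a_k3^{-k-1},\ 0,\dots,0\Big),$$

and put

$$K_p=\mathbb R^n\setminus\{c\,\iota(a):c>0,\ (p,a)\notin B\}.$$

A vector lies in $K_p$ if and only if it is not of the form $c\,\iota(a)$ with $c>0$, or it is of this form with $(p,a)\in B$. Hence $\{(p,a'):\delta_0(a')\in K_p\}$ is $\Sigma^1_2$.

Apply (F1) to this set, and then Lemma 2.3 with $p$ as the parameter. We obtain compact sets $Y_p$, continuous in $p$, with $A(Y_p)=K_p$. The map $p\mapsto\rho_{Y_p}$ is continuous. Since $\rho_{Y_p}$ and its gradient vanish at $0$, the function $\rho_{Y_p}$ satisfies the qualification exactly when $K_p=\mathbb R^n$, that is, when $p\in Q$. □

**Theorem 3.3** *There are two algorithms about which ZFC proves the following. They compute functions $g,\tilde g:\mathbb R^3\to\mathbb R$ with properties (a)–(c) of Theorem 3.1, and each of these functions satisfies the Kuhn–Tucker constraint qualification at $0$ if and only if every real number is constructible.*

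*Consequently, let $\Theta$ be any set of $\Sigma^1_2$ or $\Pi^1_2$ sentences, for instance the empty set or a set of arithmetical sentences. If $\mathrm{ZFC}+\Theta$ is consistent, it neither proves nor refutes that $g$ satisfies the qualification at $0$. The same holds for $\tilde g$.*

*Proof* By (F2), the cone

$$K=\mathbb R^3\setminus\{c\,\iota(a):c>0,\ a\in\Omega\text{ is not constructible}\}$$

is effectively $\Sigma^1_2$. Its defining formula gives, through (F1), a fixed algorithm for the trees $T(z)$. Lemmas 2.2–2.4 turn this into fixed algorithms for $g$ and $\tilde g$. The proof of Theorem 3.1 is carried out in ZFC and shows that $A(X)=K$. Thus the qualification is equivalent to $K=\mathbb R^3$, which says that every real is constructible.

By (F3), the sentences of $\Theta$ are preserved on passing to $\mathbf L$ and on adding a Cohen real. By (F2), the qualification holds in the first case and fails in the second. So both it and its negation are consistent with $\mathrm{ZFC}+\Theta$. □

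*Remark* If every real is constructible, the continuum hypothesis holds. For this particular smooth inequality, the Kuhn–Tucker constraint qualification therefore implies the continuum hypothesis.

## 4 Special cases

We first show that three variables are needed. A *simple arc* is an injective path or its image. A *triod* is a union of three simple arcs that share an endpoint, its center, and are otherwise disjoint. A path on $[0,1]$ is $VBG_*$ if $[0,1]$ is a countable union of sets $F$ with the following property: the sums of the oscillations of the path over nonoverlapping intervals with endpoints in $F$ are bounded. We use two more known facts.

- **(F4)** A $VBG_*$ path becomes differentiable after a homeomorphic change of parameter (Zahorski, Choquet; see [12]). Being $VBG_*$ is a $\Pi^1_1$ property [13].
- **(F5)** A family of pairwise disjoint triods in the plane is countable [16]. If the image of a path contains no triod, it is a point, a simple arc or a simple closed curve [17, Chap. VIII].

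**Theorem 4.1** *For a closed set $X\subset\mathbb R^2$ containing $0$ and a closed cone $H$, the inclusion $H\subset A(X)$ is equivalent, provably in ZFC, to a $\Sigma^1_3$ condition on $(X,H)$. Hence, for $C=\mathbb R^2$ and any number of differentiable constraints, the truth of the Kuhn–Tucker constraint qualification is unchanged in forcing extensions and in inner models containing the data.*

*Proof* The inclusion is also $\Pi^1_3$, so the second assertion follows from the first and (F3).

Let $E$ be the separable Banach space of planar paths $\beta$ on $[0,1]$ for which $\beta(0)=0$ and $\beta'(0)$ exists, with norm $\sup_{t>0}|\beta(t)|/t$. A *certificate* consists of a countable family $\mathcal P$ of stopped paths in $X$ and a countable set $\mathcal A_r\subset E$ for each rational $r>0$.

For a unit vector $d$, let $\mathcal B_r(d)$ consist of the paths $\beta\in E$ in $X$ with $\beta'(0)=d$ such that $\beta((0,1])$ lies in $\{0<|x|<r\}$ and misses every member of $\mathcal A_r$. Consider two conditions on $d$.

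- **(I)** Members of $\mathcal P$, rescaled to consecutive intervals $[t_{k+1},t_k]$ with $t_k\downarrow0$, fit together into a curve $\alpha$ with $\alpha(t)/t\to d$.
- **(II)** For some $r$, the set $\mathcal B_r(d)$ is nonempty, and for every $\beta\in\mathcal B_r(d)$ every simple arc in $\beta((0,1])$ is $VBG_*$.

Either condition implies $d\in A(X)$. For (I) this is immediate. For (II), take $\beta\in\mathcal B_r(d)$. If $\beta(\frac1{k+1})\ne\beta(\frac1k)$, these points are joined by a simple arc in $\beta(R_k)$. Now apply (F4) and Lemma 2.1(2).

Being a certificate is $\Pi^1_1$. Condition (I) is $\Sigma^1_1$, and (II) is a countable union of intersections of a $\Sigma^1_1$ set with a $\Pi^1_1$ set. So the statement "for some certificate, every unit vector in $H$ satisfies (I) or (II)" is $\Sigma^1_3$. It remains to find a certificate for which every unit vector in $A(X)$ satisfies (I) or (II).

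*Step 1: branching points.* For each rational open disc $B$, partition $X\cap B$ into classes of points that can be joined by differentiable paths in $X\cap B$. By (F5), only countably many classes contain triods. Choosing one point in each such class, for all $B$, gives a countable set $Q$. For each $q,q'\in Q$, put into $\mathcal P$ a countable uniformly dense set of the stopped paths in $X$ from $q$ to $q'$.

Call $x\in X$ *branching* if its class contains a triod for every rational disc $B\ni x$. Suppose a differentiable path $\alpha\in E$ in $X$ has $\alpha'(0)=d$ and passes through branching points at times $t_k\downarrow0$. Join $\alpha(t_k)$ to some $q_k\in Q$ by a differentiable path in $X$ of diameter less than $t_{k+1}^2$. Traversing these connections quickly gives a stopped path on $[t_{k+1},t_k]$ from $q_{k+1}$ to $q_k$ that stays within $2t_{k+1}^2$ of $\alpha$. Approximating it within $t_{k+1}^2$ by a member of $\mathcal P$ proves (I).

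Every unit vector in $A(X)$ not covered by this argument belongs to one of the following sets $D_r$, with $r>0$ rational. We put $d\in D_r$ if there is a differentiable path $\alpha_d\in E$ in $X$ such that

- $\alpha_d'(0)$ is a positive multiple of $d$;
- $0<|\alpha_d(t)|<r$ for $0<t<1$, and $|\alpha_d(1)|=r$;
- $\alpha_d((0,1])$ contains no branching point.

Fix $r$, and fix one such path for each $d\in D_r$. Let $\mathcal A_r$ be a countable dense subset of $\{\alpha_d:d\in D_r\}$ in $E$.

*Step 2: the paths $\alpha_d$ rarely meet.* If a finite union of differentiable paths in $X$ contains a triod, its center $x$ is branching. To see this, given $B\ni x$, cut the paths into finitely many pieces, each of which misses $x$ or lies in $B$. The class of $x$ then contains a neighborhood of $x$ in the union, and so it contains a triod.

By (F5), each set $\alpha_d([\eta,1])$ with $0<\eta<1$ is therefore a simple arc. It cannot be a closed curve, because it is properly contained in another set of the same kind.

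Next, $\alpha_d((0,1])$ meets at most one other set $\alpha_{d'}((0,1])$. Otherwise there are three distinct directions for which the union $U_\eta$ of the images of $[\eta,1]$ is connected for small $\eta$. By the same argument, $U_\eta$ is a simple arc. Fix such an $\eta_0$, small enough that the three images of $(0,\eta_0]$ are disjoint. For much smaller $\eta$, the set $U_\eta\setminus U_{\eta_0}$ has at least three components. This is impossible for an arc minus a subarc.

*Step 3: a countable exceptional set.* By Step 2, only countably many of the sets $\alpha_d((0,1])$ meet a member of $\mathcal A_r$. For every other $d\in D_r$, a reparametrized initial part of $\alpha_d$ lies in $\mathcal B_r(d)$.

Moreover, all but countably many $\alpha_d$ are limits in $E$ of paths $\alpha_{d'}$ with $d'$ strictly on either prescribed side of $d$. Indeed, if this fails, then $d$ is an extreme direction among the paths $\alpha_{d'}$ lying in some small member of a countable base of $E$. The approximating paths may be taken from $\mathcal A_r$, by density.

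For each of the countably many exceptional directions, add to $\mathcal P$ the stopped pieces used in Lemma 2.1(2). These directions then satisfy (I).

*Step 4: the remaining $d\in D_r$ satisfy (II).* We claim that each $\beta\in\mathcal B_r(d)$ lies in the image of $\alpha_d$. Suppose that $x=\beta(t_0)$ does not. Take $\alpha^-,\alpha^+\in\mathcal A_r$ close to $\alpha_d$, with initial directions $d^-,d^+$ on opposite sides of $d$. Let $\Lambda$ be the loop that follows $\alpha^-$, then the short arc of the circle of radius $r$, and then $\alpha^+$ backwards.

Fix a small $s_0>0$, depending only on $\alpha_d$. If $\alpha^\pm$ are close enough to $\alpha_d$ in $E$, then $\Lambda$ misses $\{-sd:0<s\le s_0\}$. It also has winding number $0$ about $x$ and about $-s_0d$, since it is uniformly close to a loop that merely retraces $\alpha_d$.

The set $\beta((0,1])$ misses $\Lambda$, and so does the segment from $\beta(t)$ to $td$ for small $t$. Hence $\Lambda$ has winding number $0$ about both $td$ and $-td$ for small $t$. Near $0$, however, $\Lambda$ can be deformed within narrow cones into two segments with directions $d^-$ and $d^+$, without crossing $\pm td$. These directions separate $d$ from $-d$, so the two winding numbers differ by one. This contradiction proves the claim.

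Now let $\gamma$ be a simple arc in $\beta((0,1])$. It is a subarc of some $\alpha_d([\eta,1])$. After reversing $\gamma$ if necessary, there is a time interval on which $\alpha_d$ runs inside $\gamma$ from $\gamma(0)$ to $\gamma(1)$. Let $\sigma(u)$ be the first time in that interval at which it reaches $\gamma(u)$. Then $\sigma$ is increasing. By differentiability, the sets

$$F_N=\{u:\ |\alpha_d(t)-\gamma(u)|\le N|t-\sigma(u)|\text{ for all }t\},\qquad N=1,2,\dots,$$

cover $[0,1]$. For $u\in F_N$, the oscillation of $\gamma$ on $[u,v]$ is at most $2N(\sigma(v)-\sigma(u))$. So $\gamma$ is $VBG_*$, and (II) holds. □

We next vary the class of arcs, keeping $C=\mathbb R^n$. If only a derivative at time $0$ is required, as in [6], then $d$ is attainable exactly when $\operatorname{dist}(\bar x+td,X)=o(t)$, and the qualification is Borel. If the arcs must also be continuous, or $C^1$, the condition on the arc is Borel. The qualification is then $\Pi^1_2$, and by (F3) forcing cannot change it.

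Independence returns for twice differentiable arcs. These occur in McCormick's second-order qualification [18]. It asks that every direction orthogonal to the active gradients be tangent to such an arc, along which the active constraints vanish.

**Theorem 4.2** *Theorems 3.1–3.3 remain true if the paths in the definition of $A(X)$ and in Definition 3.1 are required to be twice differentiable. The conclusion of Theorem 3.3 also holds for McCormick's qualification with twice differentiable arcs.*

*Proof* Put $J_\emptyset=[0,1]$ and

$$J_{s^\frown i}=\ell_{J_s}^{-1}\big([1-2^{-i-1},\,1-2^{-i-1}+4^{-i-1}]\big).$$

In Lemma 2.3 replace $f_T$ by $F_T=\sum_{s\in T}|J_s|^2\psi_{J_s}$. This series converges in $C^1$, and $|F_T'|\le\|\psi'\|_\infty|J_s|$ on $J_s$.

The length of $J_{s^\frown i}$, divided by its distance from the right end of $J_s$, tends to $0$ as $i\to\infty$. So if $T$ is well-founded, induction as in Lemma 2.2 shows that $F_T'$ is differentiable on every $J_s$, with value and derivative $0$ at both ends. If $T$ has a branch $(s_k)$, consider the point of $\bigcap_kJ_{s_k}$. Arbitrarily near it, the difference quotients of $F_T'$ take the value $0$ and also values of modulus at least $\|\psi'\|_\infty$. Thus $F_T$ is twice differentiable exactly when $T$ is well-founded.

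On $R_{3j-2}\cup R_{3j-1}\cup R_{3j}$ we now have $\gamma_z'(r)-\delta(z)=O(j^22^{-j})=o(r)$. So $\gamma_z$ is twice differentiable on $[0,1]$ if $T(z)$ is well-founded.

Conversely, let $\alpha(t)=\gamma_z(r(t))$ be twice differentiable, with $\alpha'(0)\ne0$. Up to sign, $r$ is a coordinate of $\alpha$, and $r'(0)>0$. So $r$ has a twice differentiable inverse near $0$. Hence $\gamma_z$ is twice differentiable near $0$, and $T(z)$ is well-founded.

This proves (1) for the new class of arcs. That class is again $\Pi^1_1$, so the proofs in Sect. 3 apply unchanged. Finally, $g$ and $\tilde g$ vanish along every feasible path from $0$. For them, the modified qualification is therefore McCormick's. □

To finish, we identify what the multiplier rule for $(P)$ requires. Let $S=X\cap C$ and $\bar x\in S$, and assume as in [1] that $(\operatorname{ri}C)\cap Z(\bar x)\ne\emptyset$. By [19, Corollary 23.8.1], the cone

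$$N=\Big\{\sum_{i\in I}\lambda_i\nabla g_i(\bar x):\lambda_i\ge0\Big\}+N_C(\bar x)$$

is the normal cone to $C\cap Z(\bar x)$ at $\bar x$. In particular it is closed. Let $H$ be its polar, and let $\partial_L$ denote the limiting subdifferential [20].

**Theorem 4.3** *Suppose $(\operatorname{ri}C)\cap Z(\bar x)\ne\emptyset$. The following are equivalent, and both follow from the Kuhn–Tucker constraint qualification.*

1. *For all differentiable $f$ and locally Lipschitzian $\phi$ on $\mathbb R^n$ such that $\bar x$ is a local solution of $(P)$,*
$$0\in\nabla f(\bar x)+\partial_L\phi(\bar x)+N.$$
2. *Every $1$-Lipschitz path $\gamma$ with $\gamma(0)=\bar x$ and $\gamma(t)-\gamma(s)\in H$ for $s\le t$ satisfies*
$$\liminf_{t\downarrow0}\operatorname{dist}(\gamma(t),S)/t=0.$$

*Proof* Suppose 1 fails for $f$ and $\phi$. Put $\Phi(x)=\phi(x)-\phi(\bar x)+\nabla f(\bar x)^T(x-\bar x)$. By outer semicontinuity there is $c>0$ such that, near $\bar x$, all limiting subgradients of $\Phi$ are at distance greater than $c$ from $-N$.

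For $x$ near $\bar x$ and small $h>0$, minimize $\Phi(x+v)+c|v|$ over $v\in H$ with $|v|\le h$. At a minimizer with $|v|<h$, the sum rule would give a subgradient of $\Phi$ within distance $c$ of $-N$. So a minimizer has $|v|=h$ and $\Phi(x+v)\le\Phi(x)-ch$.

Iterate this step from $\bar x$ and let $h\to0$. The Arzelà–Ascoli theorem gives a path $\gamma$ of the kind considered in 2, with $\Phi(\gamma(t))\le-ct$. On $S$ we have $\Phi(x)\ge-o(|x-\bar x|)$. Since $\Phi$ is Lipschitzian, $\liminf_{t\downarrow0}\operatorname{dist}(\gamma(t),S)/t>0$, and 2 fails.

Conversely, suppose such a path satisfies $\operatorname{dist}(\gamma(t),S)\ge2ct$ on $[0,t_0]$, with $c>0$. Take $f=0$ and

$$\phi(x)=\min_{0\le t\le t_0}\{|x-\gamma(t)|-ct\}.$$

Then $\phi$ is Lipschitzian, $\phi\ge0$ on $S$, and $\phi(\bar x)=0$. At $\bar x$ the minimum is attained only at $t=0$, so at nearby points $x$ it is attained at some $t<t_0$. For small $h>0$,

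$$\phi\big(x+\gamma(t+h)-\gamma(t)\big)\le\phi(x)-ch.$$

Hence each Fréchet subgradient $\xi$ of $\phi$ at $x$ satisfies $\xi^Tv\le-c$ for some $v\in H$ with $|v|\le1$. This property passes to $\partial_L\phi(\bar x)$, which therefore misses $-N$. So 1 fails.

Finally, assume the Kuhn–Tucker qualification. For $x\in(\operatorname{ri}C)\cap Z(\bar x)$, the path of Definition 3.1 lies in $C$ for small times. So $\operatorname{dist}(\bar x+t(x-\bar x),S)=o(t)$. The vectors $x-\bar x$ generate a dense subcone of $H$. By compactness of the unit sphere, $\operatorname{dist}(\bar x+v,S)=o(|v|)$ for $v\in H$, and 2 follows. □

Clarke's generalized gradient is the convex hull of $\partial_L\phi$, so Theorem 4.3 sharpens the Kuhn–Tucker case of [1, Theorem 3.1]. Its condition 2 is Borel, because a failure is witnessed by rational $c$ and $t_0$ and a path satisfying a closed condition in a compact family. The proof uses the feasible arcs only through their derivatives at time $0$. The requirement that they be differentiable at later times, which causes the independence, plays no part in the multiplier rule.

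## References

1. Tong, Z., Zheng, X.J.: Constraint qualification in a general class of Lipschitzian mathematical programming problems. J. Glob. Optim. **38**, 625–635 (2007)
2. Kuhn, H.W., Tucker, A.W.: Nonlinear programming. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 481–492. University of California Press, Berkeley (1951)
3. Abadie, J.: On the Kuhn–Tucker theorem. In: Nonlinear Programming, pp. 19–36. North-Holland, Amsterdam (1967)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Xu, Z.K.: Constraint qualifications in a class of nondifferentiable mathematical programming problems. J. Math. Anal. Appl. **302**, 282–290 (2005)
6. Mangasarian, O.L.: Nonlinear Programming. McGraw-Hill, New York (1969)
7. Peterson, D.W.: A review of constraint qualifications in finite-dimensional spaces. SIAM Rev. **15**, 639–654 (1973)
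8. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
9. Hamada, N., Hayano, K., Teramoto, H.: Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381 (2025)
10. Mazurkiewicz, S.: Über die Menge der differenzierbaren Funktionen. Fund. Math. **27**, 244–249 (1936)
11. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
12. Duda, J., Zajíček, L.: Curves in Banach spaces—differentiability via homeomorphisms. Rocky Mountain J. Math. **37**, 1493–1525 (2007)
13. Westrick, L.: An effective analysis of the Denjoy rank. Notre Dame J. Form. Log. **61**, 245–263 (2020)
14. Becker, H.: Descriptive set theoretic phenomena in analysis and topology. In: Set Theory of the Continuum, pp. 1–25. Springer, New York (1992)
15. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
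16. Moore, R.L.: Concerning triods in the plane and the junction points of plane continua. Proc. Natl. Acad. Sci. USA **14**, 85–88 (1928)
17. Nadler, S.B.: Continuum Theory: An Introduction. Marcel Dekker, New York (1992)
18. McCormick, G.P.: Second order conditions for constrained minima. SIAM J. Appl. Math. **15**, 641–652 (1967)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
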